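\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{m-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\iprod}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tail}{Tail}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\title{How Much of the Spectrum Can a Shallow Neural Network Reach?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the approximation error of finite shallow networks for each individual target function on a bounded domain of $\RR^m$, with no restriction on the output weights. First, we show that $n$ random hidden units cannot reach the spectrum of the target beyond frequency $Cn^{1/m}$, whatever the activation function and the scale of the weights. The standard sigmoids attain this bandwidth from every fixed sampling range. Second, we let every unit have its own activation function. For an arbitrary set of hidden weights we bound the error from above and below by a weighted norm of the spectrum, with a weight given by the polynomials that vanish on the hidden weights. Third, we let the hidden weights be trained as well, and characterize the best rate by the sparsity of the spectrum over radial sectors of unit width. This solves the inverse problem of ridge approximation, away from the boundary and up to a logarithm. It also shows that sampling directions from the largest sectors is as good as optimizing them, up to a polylogarithmic factor in the width. The proofs use symmetries of the network to turn a dimension count into a bound that holds at each frequency.
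\end{abstract}

\section{Introduction}\label{sec:intro}

Freezing a random hidden layer reduces the training of a neural network to least squares \citep{igelnik,rahimi}. The price is paid in expressive power, and signal processing suggests what it should be: a system of limited capacity passes a band of frequencies, and its error is the energy of the signal outside that band. \citet{li} proposed such a principle for neural networks, with the band fixed by the range $\lambda$ of the hidden parameters. They sought a bound for a \emph{given} target, as opposed to the worst target in a class, and they pointed out that such bounds are an open question at finite width.

We consider networks $g_n(x)=\sum_{j=1}^n c_j\sigma(a_j\cdot x-b_j)$ on a bounded open set $\Omega\subset\RR^m$, $m\ge2$. The random training method is as follows.
\begin{itemize}
\item[] \texttt{Step I:} Draw the pairs $(a_j,b_j)$ independently from a law $Q$.
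\item[] \texttt{Step II:} Choose the $c_j$ to minimize $\|f-g_n\|_{L^2(\Omega)}$.
\end{itemize}

The range of the parameters cannot set the band by itself. Indeed, let $\sigma$ be a derivative of the Gaussian. The correlation of a function on $\Omega$ with $\sigma(a\cdot x-b)$ is analytic in $(a,b)$. If it vanishes for $|a|,|b|\le\lambda$, it vanishes identically, and the function is zero. Bandlimited networks are therefore dense, as observed by \citet{stinchcombe} and \citet{hornik}. In particular, the positive lower bound stated by \citet{li} for unlimited width does not hold without a constraint on the output weights. We show that their principle is nevertheless correct once the band is set by the \emph{width}.

We then ask how much more of the spectrum can be reached by training. The most powerful shallow network is one in which each unit has its own activation function. For a set $\Theta$ of unit vectors, let $E(f;\Theta)$ be the $L^2(\Omega)$ distance from $f$ to the finite sums $\sum_j g_j(\theta_j\cdot x)$ with $\theta_j\in\Theta$. Put $E_n(f):=\inf_{|\Theta|\le n}E(f;\Theta)$. This is the error of ridge approximation, or projection pursuit \citep{friedman}. It bounds from below the error of every network of width $n$. Finally, write
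\[
\Tail_f(\Lambda)^2:=\int_{|\xi|>\Lambda}|\widehat f(\xi)|^2\dd\xi .
\]

\medskip\noindent\textbf{Main Theorem (simplified).}
\textit{Let $f\in L^2$ have compact support in $\Omega$.
\begin{enumerate}
\item[(i)] \emph{Random weights.} Let $Q$ be uniform on $[-\lambda,\lambda]^{m+1}$ or equal to $N(0,\lambda^2I)$. For every activation function,
\[
\EE\|f-g_n\|_{L^2(\Omega)}^2\ \ge\ \tfrac12\Tail_f(Cn^{1/m})^2-e^{-n}\|f\|^2,
\]
where $C$ depends on neither $\sigma$ nor $\lambda$. For $\tanh$ and the logistic function, and every $\lambda>0$,
\[
\EE\|f-g_n\|_{L^2(\Omega)}^2\ \le\ 2\Tail_f(c_\lambda n^{1/m})^2+C_\lambda e^{-c_\lambda n^{1/m}}\|f\|^2 .
\]
\item[(ii)] \emph{Given weights.} Every set $\Theta$ has an explicit weight $\Phi_\Theta:\RR^m\to[0,1]$ such that
\[
c\int|\widehat f(\xi)|^2\,\Phi_\Theta(c\xi)^2\dd\xi\ \le\ E(f;\Theta)^2\ \le\ C\int|\widehat f(\xi)|^2\,\Phi_\Theta(C\xi)^2\dd\xi .
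\]
\item[(iii)] \emph{Trained weights.} Suppose that $f\in H^s$ for some $s>0$. Cut each dyadic shell of frequencies into radial sectors of unit width. Then $E_n(f)$ decays with the same exponent as the norm of $\widehat f$ outside its $n$ largest sectors. Directions sampled at random from the largest sectors attain this exponent.
\end{enumerate}}

\noindent\textbf{Remarks.}
Part (i) is a curse of dimensionality for \emph{each} target. A random network converges at the rate $n^{-s/m}$ only if $f$ has $s$ derivatives in the Besov sense, and no activation function or tuning of $\lambda$ changes this. Parts (ii) and (iii) identify what a shallow network can exploit beyond smoothness, namely the concentration of the spectrum in few directions. The Fourier spectrum in (i) and (ii) can be replaced by the ridgelet spectrum (Proposition~\ref{prop:ridgelet}).

\medskip\noindent\textbf{Notation.}
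$B_r$ is the ball of radius $r$ about the origin, $|B_r|$ is its volume, and $\dist_r$ is the distance in $L^2(B_r)$. We put $e_\xi(x):=e^{i\xi\cdot x}$, use the unitary transform $\widehat f(\xi):=(2\pi)^{-m/2}\int f\,\overline{e_\xi}$, and write $\|\cdot\|$ for the norm of $L^2(\RR^m)$. Scalars may be complex; for real targets and real activations this does not change any error. Constants $c,C>0$ may depend on $m$, on the numbers $R,\delta$ below, and on the exponents $s,\alpha$ where these occur.

\section{Frequency Response and Ridgelet Transform}\label{sec:prelim}

This section collects the tools. All proofs are in Appendix~\ref{app}.

\subsection{Setting}

We fix $R\ge1$ with $\Omega\subset B_R$, and $\delta\in(0,1]$. We say that $f\in L^2(\RR^m)$ is \emph{interior} if every closed ball of radius $\delta$ that meets $\supp f$ lies in $\Omega$. Every function with compact support in $\Omega$ is interior for some $\delta$. For a linear space $V\subset L^2_{\rm loc}(\RR^m)$ we put $E(f;V):=\inf_{g\in V}\|f-g\|_{L^2(\Omega)}$.

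Two kinds of spaces appear. The first is the span $V_n$ of the $n$ random units of Step~I, where $\sigma\in L^2_{\rm loc}(\RR)$. The second is the span $V_\Theta$ of all functions $g(\theta\cdot x)$ with $g\in L^2_{\rm loc}(\RR)$ and $\theta$ in a nonempty set $\Theta\subset\Sph$. Thus $E(f;\Theta)=E(f;V_\Theta)$.

\subsection{Frequency Response}

\begin{dfn}
The \emph{response} of $V$ at scale $r$ is its relative error on plane waves,
\[
p_{V,r}(\xi):=|B_r|^{-1}\dist_r(e_\xi,V)^2\in[0,1].
\]
\end{dfn}

\begin{prop}[Plancherel formula for errors]\label{prop:plancherel}
For $f\in L^2(\RR^m)$ and an invertible matrix $A$,
\begin{equation}\label{eq:plancherel}
\int_{\RR^m}\dist_r\big(f(y+A\,\cdot),V\big)^2\dd y=|B_r|\int|\widehat f(\xi)|^2\,p_{V,r}(A^\top\xi)\dd\xi .
\end{equation}
If $V$ has finite dimension, then
\begin{equation}\label{eq:trace}
\int\big(1-p_{V,r}(\xi)\big)\dd\xi\le(2\pi)^m|B_r|^{-1}\dim V .
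\end{equation}
\end{prop}

\begin{prop}[Localization]\label{prop:local}
Let $f$ be interior, and let $A$ be invertible with operator norm at most $1$. Put $V^{y,A}:=\{g(y+A\,\cdot):g\in V\}$. Then
\[
|B_\delta|\,E(f;V)^2\ \ge\ \int_{\RR^m}\dist_\delta\big(f(y+A\,\cdot),V^{y,A}\big)^2\dd y ,
\]
and $f(y+A\,\cdot)$ vanishes on $B_\delta$ unless $y\in\Omega$.
\end{prop}

\subsection{Ridgelet Transform}

Let $\rho$ be a Schwartz function on $\RR$ whose Fourier transform is supported in $\{1\le|t|\le2\}$. The ridgelet transform \citep{murata,candes} is $\mathcal R[f](a,b):=\int f(x)\overline{\rho(a\cdot x-b)}\dd x$. We normalize $\rho$ so that $\mathcal R$ is an isometry.

\begin{prop}\label{prop:ridgelet}
If $\Psi\ge0$ is measurable, even, and nondecreasing along rays from the origin, then
\[
\int|\widehat f(\xi)|^2\Psi(\xi/2)\dd\xi\le\iint|\mathcal R[f](a,b)|^2\,\Psi(a)\dd a\dd b\le\int|\widehat f(\xi)|^2\Psi(\xi)\dd\xi .
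\]
\end{prop}

The weights in Theorems~\ref{thm:lower}--\ref{thm:law} are all of this kind.

\subsection{Proof Idea Behind Main Theorem}

Inequality \eqref{eq:trace} says that $n$ units pass a set of frequencies of volume $O(n)$, but it does not say where this set lies. This is why dimension counting normally gives only worst-case bounds. A bounded affine change of the input, however, changes the law of a random unit only in a controlled way. Translations then make the error diagonal in frequency, by \eqref{eq:plancherel}, while rotations and dilations spread the volume $O(n)$ evenly over each dyadic shell.

Trained networks need no randomness, because $V_\Theta$ is itself invariant under translations. It has infinite dimension, so we count polynomials instead. If a homogeneous polynomial $P$ vanishes on $\Theta$, then $P(\partial)$ annihilates the network, however large its weights are. We compose $P(\partial)$ with a power of the wave propagator. The result is a \emph{bounded} operator that still acts \emph{locally}, and it exposes every high frequency in whose direction $P$ is large.

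\section{Main Results}\label{sec:main}

\subsection{Random Weights}

We call $Q$ \emph{$\kappa$-spread} if $Q\le\kappa\,\mathrm{Law}(\lambda G)$, where $G$ is a standard Gaussian vector in $\RR^{m+1}$ and $\lambda>0$ is a constant or an independent random variable. Isotropic Gaussian and Student laws are $1$-spread. The uniform law on $[-\lambda,\lambda]^{m+1}$ is $(\pi e/2)^{(m+1)/2}$-spread, and so is every mixture of such laws over different ranges.

\begin{thm}[Lower bound for every activation]\label{thm:lower}
Let $\sigma\in L^2_{\rm loc}(\RR)$, let $Q$ be $\kappa$-spread, and let $f$ be interior. For every $n\ge1$,
\[
\EE\,E(f;V_n)^2\ \ge\ \int|\widehat f(\xi)|^2\Big(1-\frac{\Lambda_n^m}{|\xi|^m}\Big)_+\dd\xi-e^{-n}\|f\|^2,
\qquad
\Lambda_n^m:=\frac{8\kappa(4\pi)^m(1+R)^{m+1}}{\delta^m|B_1|^2}\,n .
\]
\end{thm}

The integral is at least $\frac12\Tail_f(2\Lambda_n)^2$. For fixed $R$ and $\delta$ we have $\Lambda_n=O(m(\kappa n)^{1/m})$, uniformly in the dimension.

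We call $\sigma$ \emph{regular} if it agrees near $0$ with a convergent power series $\sum_l\sigma_lt^l$ such that $|\sigma_l|+|\sigma_{l+1}|\ge c_0^{\,l+1}$ for some $c_0>0$ and all $l\ge0$. For $\tanh$ and odd $l$ one has $|\sigma_l|\ge2(2/\pi)^{l+1}$. So $\tanh$ is regular, as are the logistic function, softplus and $\arctan$.

\begin{thm}[Matching upper bound]\label{thm:upper}
Let $\sigma$ be regular, and let $Q$ have a density that is bounded below near the origin. With probability at least $1-Ce^{-cn}$, simultaneously for all $f\in L^2(\RR^m)$,
\[
E(f;V_n)\le\Tail_f(cn^{1/m})+Ce^{-cn^{1/m}}\|f\| .
\]
Here $c$ and $C$ also depend on $\sigma$ and $Q$.
\end{thm}

The Besov space $B^s_{2,\infty}$ consists of the $f\in L^2$ with $\Tail_f(\Lambda)=O(\Lambda^{-s})$. Under the hypotheses of both theorems we obtain, for every $s>0$,
\[
\EE\,E(f;V_n)^2=O(n^{-2s/m})\quad\Longleftrightarrow\quad f\in B^s_{2,\infty}.
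\]
The implication from left to right uses only Theorem~\ref{thm:lower}. It holds for every activation function, even if $\sigma$ and $\lambda$ are chosen anew for each $n$ with full knowledge of $f$.

\subsection{Given Weights}

For $\omega\in\Sph$, an integer $d\ge0$ and $t\ge0$, define
\begin{align*}
\varphi_d(\omega)&:=\max\Big\{|P(\omega)|: P\text{ is homogeneous of degree }d,\ P|_\Theta=0,\ \max_{\Sph}|P|\le1\Big\},\\
\Phi_\Theta(t\omega)&:=\sup_{d\ge1}\ \min\{1,t/d\}^d\,\varphi_d(\omega).
\end{align*}
Thus $\Phi_\Theta(\xi)$ measures how well a polynomial of degree about $|\xi|$ can separate the direction of $\xi$ from $\Theta$.

\begin{thm}[Error formula]\label{thm:law}
For every nonempty $\Theta\subset\Sph$ and every interior $f$,
\[
2^{-m}\int|\widehat f(\xi)|^2\,\Phi_\Theta(\delta\xi/\pi)^2\dd\xi\ \le\ E(f;\Theta)^2\ \le\ 25\cdot2^m\int|\widehat f(\xi)|^2\,\Phi_\Theta(12R\xi)^2\dd\xi .
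\]
The upper bound holds for all $f\in L^2(\RR^m)$.
\end{thm}

There is no remainder term and no separation condition on $\Theta$, which may also be infinite. The formula therefore includes all effects of cancellation between nearly parallel units with large weights.

\subsection{Trained Weights}

Shell $0$ is the ball $\{|\xi|<2\}$, and shell $j\ge1$ is $\{2^j\le|\xi|<2^{j+1}\}$. For each $j$, fix a maximal $2^{-j-1}$-separated subset of $\Sph$ in the geodesic distance, and partition $\Sph$ into its Voronoi cells. A \emph{sector} consists of the points of shell $j$ whose directions lie in one cell. Up to constants, it has length $2^j$ and width $1$, and shell $j$ has $2^{j(m-1)}$ sectors. The \emph{energy} of a sector $S$ is $\int_S|\widehat f|^2$. Let
\begin{align*}
T_n(f)^2&:=\text{the energy left after deleting the $n$ largest sectors},\\
T_n^*(f)^2&:=\text{the energy left after deleting the $n$ largest sectors of each shell}.
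\end{align*}
For $f\in H^s$, few shells matter: for every integer $J\ge0$,
\begin{equation}\label{eq:shells}
T_n^*(f)\le T_n(f),\qquad T_{n(J+1)}(f)\le T_n^*(f)+2^{-sJ}\|f\|_{H^s}.
\end{equation}

\begin{thm}[Inverse and direct theorems]\label{thm:trained}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] There is an integer $C_1=C_1(m,\delta)$ such that $E_n(f)\ge2^{-(m+1)/2}\,T^*_{C_1n}(f)$ for every interior $f$ and every $n\ge1$.
\item[(b)] If $f\in L^2(\RR^m)$ and $T_n(f)\le M(n+1)^{-\alpha}$ for all $n\ge0$, then $E_n(f)\le CMn^{-\alpha}$ for all $n\ge1$.
\end{enumerate}
Consequently, for interior $f\in H^s$ with $s>0$,
\[
T_n(f)=O(n^{-\alpha})\ \Longrightarrow\ E_n(f)=O(n^{-\alpha})\ \Longrightarrow\ T_n(f)=O\big((n/\log n)^{-\alpha}\big).
\]
\end{thm}

The condition $T_n(f)=O(n^{-\alpha})$ means that the norms $\|\widehat f\|_{L^2(S)}$ form a sequence in weak $\ell^p$, where $1/p=\alpha+1/2$ \citep{devore}. No upper limit on $\alpha$ is needed.

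The next theorem shows that the non-convex search for directions can be replaced by sampling. For a sector in shell $j$ whose cell has center $\theta$, its \emph{cap law} is the law of the direction of $\theta+2^{-j}y$, where $y$ is uniform in the unit ball of $\theta^\perp$.

\begin{thm}[Sampling is as good as training]\label{thm:sampling}
Let $f\in H^s$ be interior, with $s>0$. Let $n\ge1$ and $\eps\in(0,1/2)$. In each shell $j\le\lceil s^{-1}\log_2(1/\eps)\rceil$ take the $C_1n$ largest sectors, or all sectors if there are fewer, and let $Q_f$ be the average of their cap laws. If $\Theta$ consists of at least $Cn\log^{2m}(n/\eps)$ independent samples from $Q_f$, then with probability at least $1-\eps$,
\[
E(f;\Theta)\le C\big(E_n(f)+\eps\|f\|_{H^s}\big).
\]
\end{thm}

Finally, the characterization is local, so the target need not vanish near the boundary.

\begin{thm}[General targets]\label{thm:general}
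Let $f\in H^s(\RR^m)$ with $s>0$, and let $\chi\in C_c^\infty(\Omega)$. If $E_n(f)=O(n^{-\alpha})$, then $T_n(\chi f)=O(n^{-\beta})$ for every $\beta<\alpha$. If $T_n(\chi f)=O(n^{-\alpha})$, then sums of $n$ ridge functions approximate $f$ at the rate $O(n^{-\alpha})$ in $L^2(\{\chi=1\})$.
\end{thm}

\subsection{Technical Remarks}

\paragraph{Tightness for a fixed activation.}
Theorem~\ref{thm:trained}(a) applies to every network of width $n$. \citet{maiorovpinkus} constructed an analytic, strictly increasing sigmoid whose networks of width $3n$, with $|a_j|=1$, approximate every continuous sum of $n$ ridge functions arbitrarily well on the unit ball. On domains in that ball, Theorem~\ref{thm:trained} therefore gives the exact exponent for this sigmoid. For \emph{trained} $\tanh$ or ReLU networks it gives only a lower bound, which need not be attained.

\paragraph{The role of $\lambda$.}
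In Theorem~\ref{thm:upper} the range of the weights affects only the constants. This is a statement in exact arithmetic. The proof passes through derivatives of high order in the hidden parameters, and we do not bound the output weights. The theorem is therefore consistent with the failure of small ranges in the numerical experiments of \citet{li}.

\paragraph{The boundary.}
Our bounds do not describe singularities of the target that lie on $\partial\Omega$.

\section{Related Work and Further Remarks}

\paragraph{Random networks.}
The lower bound of \citet{barron} for fixed basis functions concerns the worst target in a class. \citet{yehudai} and \citet{hsu} combine a dimension count with a symmetry of the sampling law to exhibit particular hard targets. Theorem~\ref{thm:lower} develops their idea: we use the affine group, under which the law is not invariant but is dominated, and so reach every target. The trace bound \eqref{eq:trace} is of the kind used by \citet{landau}. \citet{ghorbani} determine the error for each target on the sphere in a different regime, where the dimension tends to infinity and the width is polynomial in it.

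For ReLU$^k$ units on the sphere with quasi-uniform parameters, \citet{maoxu} prove saturation and \citet{lmsx} prove inverse theorems. Theorem~\ref{thm:lower} requires no structure of the activation, no separation of the parameters, and no bound on the coefficients.

Upper bounds for random features are due to \citet{bach}, \citet{liumaoxu} and \citet{mingyu}, among others. The closest to Theorem~\ref{thm:upper} is that of \citet{fuwang}, who obtain the optimal Sobolev rate for random sigmoidal features with logarithmic oversampling. Theorem~\ref{thm:upper} has no logarithm, and one fixed law serves all widths and all orders of smoothness. Its proof borrows the recovery of monomials by differentiation in the weights from \citet{mhaskar}, and the compression argument from \citet{littlestone}.

\paragraph{Ridge approximation.}
\citet{vostrecov} showed that $V_\Theta$ is dense exactly when no nonzero homogeneous polynomial vanishes on $\Theta$; see also \citet{linpinkus}. The annihilator $P(\partial)$ comes from this theory. Theorem~\ref{thm:law} is its quantitative form, since the condition says that $\Phi_\Theta=0$. The number $E(f;\Theta)$ is also the norm of the part of $f$ that Radon projections in the directions $\Theta$ do not see. In the plane, \citet{logan} showed that a function invisible from $n$ directions has little energy at frequencies well below $n$. Theorem~\ref{thm:law} gives the dependence on the position of the directions, in every dimension.

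For free directions, the worst-case rate on Sobolev classes is $n^{-s/(m-1)}$ \citep{petrushev,maiorov}. Sharp bounds for individual targets are known under special structure, notably for radial functions \citep{oskolkov,konovalov}. \citet{donoho} showed that projection methods benefit from angular smoothness of the target, and \citet{candes} introduced ridgelet expansions as a stable substitute for networks. The description of approximation classes of neural networks is a central problem in the survey of \citet{dhp}. We know of no earlier inverse theorem for ridge approximation of general targets.

\citet{eldan} and \citet{venturi} prove lower bounds from the fact that a shallow network has its spectrum in $n$ tubes. This fact requires an input density whose square root is bandlimited, which excludes bounded domains. On a bounded domain, clusters of units can reach frequencies outside their own tubes. Lemma~\ref{lem:count} shows that they still reach only $O(n)$ sectors in each shell. Finally, \citet{sonoda} proposed sampling hidden parameters from the ridgelet spectrum. Theorem~\ref{thm:sampling} shows that a thresholded version of this idea, with free activations, is nearly optimal for each target.

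\section{Worked Examples}

We compare the indicator functions of a ball and of a cube, both compactly contained in $\Omega$. Both have $\Tail_f(\Lambda)\asymp\Lambda^{-1/2}$, so Theorems~\ref{thm:lower} and~\ref{thm:upper} give them the same error under random sigmoidal units. Training separates them. All orders in the table are exact, with no logarithms.

\begin{center}
\begin{tabular}{lcc}
\toprule
Target & $(\EE\,E(f;V_n)^2)^{1/2}$ & $E_n(f)$\\
\midrule
Ball & $n^{-1/(2m)}$ & $n^{-1/(2(m-1))}$\\
Cube & $n^{-1/(2m)}$ & $n^{-m/(2(m-1))}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Example 1 (ball).}
By the asymptotics of Bessel functions, every sector in a shell of large radius $K$ has energy $\asymp K^{-m}$. There are $\asymp K^{m-1}$ such sectors. Hence $T_n(f)^2\asymp T_n^*(f)^2\asymp n^{-1/(m-1)}$, and Theorem~\ref{thm:trained} applies.

\medskip\noindent\textbf{Example 2 (cube).}
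Here $\widehat f$ is a product of sinc functions. The part of a large shell where all $|\xi_i|\asymp K$ has energy $\asymp K^{-m}$, and each sector meeting it has energy $O(K^{1-2m})$. Taking $K^{m-1}$ to be a large multiple of $n$ gives $T_n^*(f)^2\gtrsim n^{-m/(m-1)}$.

For the upper bound, group the sectors by the dyadic sizes $K_1\ge\dots\ge K_m$ of the numbers $1+|\xi_i|$, and put $N:=K_2\cdots K_m\le K_1^{m-1}$. A group has $O(N)$ sectors, each of energy $O(K_1^{-1}N^{-2})$. An energy above $K^{1-2m}$ forces $N\asymp2^{-l}K^{m-1}$ for some $l\ge0$, with every $K_i$ within a factor $2^{O(l+1)}$ of $K$. The number of such sectors is therefore $\lesssim\sum_l(l+1)^m2^{-l}K^{m-1}\lesssim K^{m-1}$. This gives $T_n(f)^2\lesssim n^{-m/(m-1)}$.

\section{Conclusion and Discussion}

A finite shallow network behaves like a bandlimited system, and the band is determined by its width and its directions. For $n$ random sigmoidal units the band is a ball of radius about $n^{1/m}$, and no activation function does better. With trained directions and activations it consists of about $n$ radial sectors, which can be read off the spectrum of the target. Three questions remain open here: an explicit description of the approximation classes without the logarithm in Theorem~\ref{thm:trained}, the effect of singularities on the boundary, and the exact band of trained networks with the standard sigmoid.

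\appendix
\section{Proofs}\label{app}

\subsection{Propositions \ref{prop:plancherel}--\ref{prop:ridgelet}}

\begin{proof}[Proof of Proposition~\ref{prop:plancherel}]
Let $(\mu_i)$ be an orthonormal basis of the orthogonal complement of $V$ in $L^2(B_r)$. The function $y\mapsto\iprod{f(y+A\,\cdot),\mu_i}$ has Fourier transform $\widehat f(\xi)\iprod{e_{A^\top\xi},\mu_i}$. Apply Plancherel's theorem and sum over $i$ to get \eqref{eq:plancherel}. If $(v_i)$ is an orthonormal basis of the restriction of $V$ to $B_r$, then $|B_r|(1-p_{V,r}(\xi))=\sum_i|\iprod{e_\xi,v_i}|^2$. Each term has integral $(2\pi)^m$, which gives \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
Let $g\in V$ and $h:=(f-g)1_\Omega$. If $y+B_\delta$ misses $\supp f$, then $f(y+A\,\cdot)=0$ on $B_\delta$, and the integrand is zero. Otherwise $y+B_\delta\subset\Omega$, and the integrand is at most $\int_{B_\delta}|h(y+Ax)|^2\dd x$. Integration over $y$ gives the bound $|B_\delta|\|h\|^2$.
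\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ridgelet}]
The Fourier transform of $\mathcal R[f](a,\cdot)$ at $t$ is a constant multiple of $\widehat f(ta)\overline{\widehat\rho(t)}$. By Plancherel's theorem in $b$ and the substitution $\xi=ta$, the middle expression equals $\iint|\widehat f(\xi)|^2\Psi(\xi/t)\dd\nu(t)\dd\xi$, where $\nu$ is a multiple of $|\widehat\rho(t)|^2|t|^{-m}\dd t$. The case $\Psi=1$ shows that $\nu$ is a probability measure. It is supported in $\{1\le|t|\le2\}$, and the claim follows.
\end{proof}

\subsection{Theorem \ref{thm:lower}}

\textbf{Step 1: Poisson sampling.}
Let $W$ be the span of the units whose parameters form a Poisson process of intensity $4nQ$. The process has fewer than $n$ points with probability at most $e^{-4n}(4e)^n\le e^{-n}$. Additional units never increase the error, so
\begin{equation}\label{eq:poisson}
\EE\,E(f;W)^2\le\EE\,E(f;V_n)^2+e^{-n}\|f\|^2 .
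\end{equation}

\textbf{Step 2: Domination.}
Let $y\in B_R$ and $A=tU$, where $t\in[1/2,1]$ and $U$ is orthogonal. The substitution $x\mapsto y+Ax$ acts on the parameters of a unit by the linear map
\[
L(a,b)=(A^\top a,\ b-a\cdot y).
\]
Its operator norm is at most $1+R$, and $|\det L|\ge2^{-m}$. In particular $|L^{-1}z|\ge|z|/(1+R)$. Comparing Gaussian densities for each value of $\lambda$, we see that the image of $Q$ under $L$ is at most $\kappa'Q'$, where
\[
Q':=\mathrm{Law}\big((1+R)\lambda G\big),\qquad\kappa':=\kappa\,2^m(1+R)^{m+1}.
\]
Let $W'$ be the span of the units of a Poisson process of intensity $4n\kappa'Q'$. Its law does not depend on $(y,A)$. For each $(y,A)$ we can add an independent Poisson process to the transformed one, and so couple the two spaces in such a way that $W^{y,A}\subset W'$. Propositions~\ref{prop:local} and~\ref{prop:plancherel} now give
\[
\EE\,E(f;W)^2\ge\frac1{|B_\delta|}\int\EE\dist_\delta\big(f(y+A\,\cdot),W'\big)^2\dd y=\int|\widehat f(\xi)|^2\,\bar p(A^\top\xi)\dd\xi,
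\]
where $\bar p:=\EE\,p_{W',\delta}$. By \eqref{eq:trace}, we have $\int(1-\bar p)\le4n\kappa'(2\pi)^m/|B_\delta|$.

\textbf{Step 3: Averaging.}
Let $U$ be Haar distributed, and let $t$ have density proportional to $t^{m-1}$ on $[1/2,1]$. Then $A^\top\xi$ is uniform on $\{|\xi|/2\le|\eta|\le|\xi|\}$, a set of volume at least $|B_1||\xi|^m/2$. The average of $1-\bar p(A^\top\xi)$ is therefore at most $\Lambda_n^m/|\xi|^m$. It is also at most $1$. Together with \eqref{eq:poisson}, this proves the theorem.\qed

\subsection{Theorem \ref{thm:upper}}

We use the Remez inequality of \citet{brudnyi}. If $D\subset\RR^q$ is a convex body, $Z\subset D$ is measurable, and $F$ is a polynomial of degree at most $k$, then $\sup_D|F|\le(4q|D|/|Z|)^k\sup_Z|F|$. Let $D$ be the ball of radius $\varrho$ about $0$ in $\RR^{m+1}$. We combine this inequality with Bernstein's bound on the growth of a polynomial off an interval, applied in each variable of a cube inscribed in $D$. This gives $A_0=A_0(m)\ge1$ such that
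\begin{equation}\label{eq:remez}
\sup\{|F(z)|:z\in\CC^{m+1},\,|z|\le\varrho\}\le A_0^k\sup_Z|F|\qquad\text{whenever }|Z|\ge|D|/2 .
\end{equation}

For $z=(a,b)$, define $v(z):=\sigma(a\cdot x-b)$ and $v_k(z):=\sum_{l\le k}\sigma_l(a\cdot x-b)^l$, as elements of $L^2(B_R)$. Fix $\varrho$ so small that the density of $Q$ is bounded below on $D$ and
\begin{equation}\label{eq:taylor}
\|v(z)-v_k(z)\|_{L^2(B_R)}\le C(2A_0)^{-k}\qquad(z\in D,\ k\ge0).
\end{equation}
The law $Q$ is a mixture with a component that is uniform on $D$. Except with probability $e^{-cn}$, the sample thus contains $n'=\lceil cn\rceil$ independent uniform points $z_1,\dots,z_{n'}$ of $D$. We may assume that $n$ is large. Let $k$ be the largest integer with $N:=\binom{k+m}m\le n'/10$. Then $k\asymp n^{1/m}$.

\textbf{Step 1: Half of all units are nearly in the span.}
For $I\subset\{1,\dots,n'\}$ with $|I|\le N$, let $Z_I$ be the set of $z\in D$ such that $v_k(z)=\sum_{i\in I}t_iv_k(z_i)$ with all $|t_i|\le1$. The vectors $v_k(z_i)$ are polynomials in $x$ of degree at most $k$, so their span has dimension at most $N$. Choose among them a basis of maximal volume, with index set $I_*$. By Cramer's rule, $Z_{I_*}$ contains every $z_i$.

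For a fixed $I$, the probability that $|Z_I|<|D|/2$ and that $Z_I$ nevertheless contains every $z_i$ is at most $2^{-(n'-N)}\le2^{-0.9n'}$. There are at most $2^{0.5n'}$ sets $I$. Hence $|Z_{I_*}|\ge|D|/2$, except with probability $2^{-0.4n'}$.

\textbf{Step 2: Low frequencies are nearly in the span.}
Let $\psi\in L^2(B_R)$ be a unit vector orthogonal to $V_n$. Then $F(z):=\iprod{v_k(z),\psi}$ is a polynomial of degree at most $k$ in $z$. By \eqref{eq:taylor}, $|F(z_i)|\le C(2A_0)^{-k}$, so $|F|\le CN(2A_0)^{-k}$ on $Z_{I_*}$. By \eqref{eq:remez}, $|F|\le CN2^{-k}$ on the complex ball of radius $\varrho$.

Let $\gamma$ be a multi-index with $|\gamma|<k$. Choose $j\in\{0,1\}$ so that $l=|\gamma|+j$ satisfies $|\sigma_l|\ge c_0^{|\gamma|+1}/2$. The coefficient of $a^\gamma b^j$ in $F$ is $\pm\sigma_l\,(l!/\gamma!)\iprod{x^\gamma,\psi}$, and $l!/\gamma!\ge1$. Cauchy's estimate gives
\[
|\iprod{x^\gamma,\psi}|\le C^{|\gamma|+1}N2^{-k}.
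\]
For $|\gamma|\ge k$ the same bound follows from $|\iprod{x^\gamma,\psi}|\le CR^{|\gamma|}$, after enlarging $C$. Summing the exponential series yields $|\iprod{e_\xi,\psi}|\le CN2^{-k}e^{C|\xi|}$ for all $\xi$.

Extend $\psi$ by zero. For a small $c>0$, the norm of $\widehat\psi$ on $\{|\xi|\le ck\}$ is then at most $Ce^{-ck}$. It follows that $|\iprod{f,\psi}|\le\Tail_f(ck)+Ce^{-ck}\|f\|$. The supremum over $\psi$ equals $\dist_R(f,V_n)$, which is at least $E(f;V_n)$.\qed

\subsection{Theorem \ref{thm:law}}

\begin{lem}\label{lem:response}
For all $r>0$ and $\xi\ne0$,
\[
2^{-m}\,\Phi_\Theta(r\xi/\pi)^2\le p_{V_\Theta,r}(\xi)\le25\,\Phi_\Theta(6r\xi)^2 .
\]
\end{lem}

\begin{proof}
Write $\xi=\tau\omega$ with $\tau=|\xi|$.

\emph{Lower bound.} Let $d\ge1$, and let $P$ attain $\varphi_d(\omega)$. Put
\[
h:=\min\Big\{\frac\pi{2\tau},\frac r{2d}\Big\},\qquad H(\eta):=P(\eta)\Big(\frac{\sin(h|\eta|)}{|\eta|}\Big)^d .
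\]
By homogeneity, $|H|\le1$ on $\RR^m$. Let $u:=e_\xi1_{B_{r/2}}$, and define $\mu$ by $\widehat\mu=H\widehat u$. Then $\|\mu\|^2\le|B_{r/2}|$.

The function $\sin(h|\eta|)/|\eta|$ is the symbol of the wave propagator at time $h$, whose kernel is supported in $\overline{B_h}$. Since $dh\le r/2$, we have $\mu=P(-i\partial)w$ for a distribution $w$ supported in $\overline{B_r}$. In particular, $\mu\in L^2(B_r)$. For smooth $g$ and $\theta\in\Theta$, integration by parts shows that $\iprod{\mu,g(\theta\cdot x)}$ has the factor $P(\theta)=0$. Smooth profiles are dense, so $\mu$ is orthogonal to $V_\Theta$. Finally, $\iprod{\mu,e_\xi}=H(\xi)|B_{r/2}|$. Hence
\[
p_{V_\Theta,r}(\xi)\ge\frac{|B_{r/2}|}{|B_r|}|H(\xi)|^2=2^{-m}\varphi_d(\omega)^2\sin^{2d}(h\tau).
\]
Now use $\sin(h\tau)\ge2h\tau/\pi=\min\{1,r\tau/(\pi d)\}$, and take the supremum over $d$.

\emph{Upper bound.} Give the homogeneous polynomials of degree $l$ the maximum norm on $\Sph$. On the subspace of those that vanish on $\Theta$, evaluation at $\omega$ has norm $\varphi_l(\omega)$. Extend this functional to the whole space with the same norm. The extension differs from evaluation at $\omega$ by a finite combination of evaluations at points $\theta_j\in\Theta$. So there are $c_j$ with
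\[
\Big|P(\omega)-\sum_jc_jP(\theta_j)\Big|\le\varphi_l(\omega)\max_{\Sph}|P|\qquad\text{for all homogeneous $P$ of degree $l$.}
\]
Let $q$ be a univariate polynomial of degree at most $l$ with the parity of $l$. For each $x$, the function $\theta\mapsto q(\theta\cdot x)$ agrees on $\Sph$ with a homogeneous polynomial of degree $l$. Therefore
\begin{equation}\label{eq:ridgepoly}
\sup_{x\in B_r}\Big|q(\omega\cdot x)-\sum_jc_jq(\theta_j\cdot x)\Big|\le\varphi_l(\omega)\max_{[-r,r]}|q| .
\end{equation}

Put $t:=6r\tau$ and $d:=\lfloor t\rfloor$, and expand $e^{i\tau u}$ in powers of $u\in[-r,r]$. A term of degree $l>d$ is bounded by $(e\tau r/l)^l\le2^{-l}(t/l)^l$. By \eqref{eq:ridgepoly}, all these terms together contribute at most $\Phi_\Theta(t\omega)$ to the uniform distance from $e_\xi$ to $V_\Theta$ on $B_r$. Their sum is bounded by $1$, so the Taylor polynomial of degree $d$ is bounded by $2$, and so are its even and odd parts. Apply \eqref{eq:ridgepoly} to these parts with $l=d$ and $l=d-1$; note that $\varphi_0=0$, and that there is no odd part if $d=0$. They contribute at most $4\Phi_\Theta(t\omega)$.
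\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The space $V_\Theta$ is invariant under translations. Propositions~\ref{prop:local} and~\ref{prop:plancherel} with $A=I$ give
\begin{equation}\label{eq:lowerp}
E(f;\Theta)^2\ge\int|\widehat f|^2\,p_{V_\Theta,\delta}.
\end{equation}
For $y\in B_R$ we have $\Omega\subset y+B_{2R}$, so $E(f;\Theta)\le\dist_{2R}(f(y+\cdot),V_\Theta)$. Square this inequality, integrate over $y\in B_R$, and use \eqref{eq:plancherel}. The result is $E(f;\Theta)^2\le2^m\int|\widehat f|^2p_{V_\Theta,2R}$. Lemma~\ref{lem:response} completes the proof.
\end{proof}

\subsection{Theorems \ref{thm:trained} and \ref{thm:sampling}}

\begin{lem}[Few sectors are reached]\label{lem:count}
Let $|\Theta|\le n$ and $r\in(0,1]$. In each shell, $p_{V_\Theta,r}\ge2^{-m-1}$ holds outside at most $C(m)\,n\,r^{1-m}$ sectors.
\end{lem}

\begin{proof}
Consider shell $j$, and put $d:=\lfloor r2^j/\pi\rfloor$. If $j=0$ or $d=0$, the shell has only $O(r^{1-m})$ sectors. Otherwise Lemma~\ref{lem:response} gives $p_{V_\Theta,r}(\xi)\ge2^{-m}\varphi_d(\xi/|\xi|)^2$ on the shell.

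The real homogeneous polynomials of degree $d$ form a space of dimension $N=\binom{d+m-1}{m-1}\ge c(r2^j)^{m-1}$. Choose a basis $Y_1,\dots,Y_N$, orthonormal for the uniform probability on $\Sph$, such that $Y_i$ vanishes on $\Theta$ for $i>n$. Rotation invariance gives $\sum_iY_i^2=N$ on $\Sph$. Put $h:=N^{-1}\sum_{i\le\min(n,N)}Y_i^2$. Then $0\le h\le1$, and the mean of $h$ is at most $n/N$.

The polynomial $N^{-1}\sum_{i>n}Y_i(\omega)Y_i$ vanishes on $\Theta$ and equals $1-h(\omega)$ at $\omega$. By the Cauchy--Schwarz inequality it is bounded by $(1-h(\omega))^{1/2}$ on $\Sph$. Hence $\varphi_d^2\ge1-h$.

It remains to count the cells that contain a point where $h>1/2$. On each great circle, $h$ is a trigonometric polynomial of degree at most $2d\le2^{j+1}$. By Bernstein's inequality, $h\ge1/4$ on the cap of radius $2^{-j-3}$ about such a point. Take one cap for each such cell. These caps have bounded overlap, so their number is at most $C2^{j(m-1)}n/N\le Cnr^{1-m}$.
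\end{proof}

Consider a sector in shell $j$ whose cell has center $\theta$, and an integer $k\ge1$. We say that $\Theta$ \emph{fills the sector to order $k$} if it contains the directions of $\theta+2^{-j}y$ for all $y$ in some $1/(2k^2)$-net of the unit ball of $\theta^\perp$. This requires only $Ck^{2m-2}$ directions.

\begin{lem}[Any sector can be reached]\label{lem:fill}
If $\Theta$ fills a sector $S$ to order $k$, then $\Phi_\Theta(12R\xi)\le C2^{-k}$ on $S$.
\end{lem}

\begin{proof}
Put $K:=2^j$. Let $P$ be homogeneous of degree $d$, bounded by $1$ on $\Sph$, and zero on $\Theta$. Put $F(y):=P(\theta+y/K)$ for $y\in\theta^\perp$.

For a unit vector $w\perp\theta$, the function $P(u\theta+vw)$ is a homogeneous polynomial in the two variables $u\pm iv$. By homogeneity it is bounded by $1$ when both variables have modulus $1$. The maximum principle then bounds it by $\max|u\pm iv|^d$ for all complex $u,v$. So $|F(\zeta w)|\le e^{2d/K}$ for complex $|\zeta|\le2$. By Cauchy's estimate, $F$ differs on the unit ball from its Taylor polynomial $F_k$ of degree $k$ by at most $\eta:=2^{-k}e^{2d/K}$.

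Since $F$ vanishes on the net, $|F_k|\le\eta$ there. Markov's inequality on the ball \citep{kellogg} says that $F_k$ has Lipschitz constant at most $k^2\max|F_k|$. Thus $\max|F_k|\le2\eta$, and $\max|F|\le3\eta$.

Every $\omega$ in the cell makes an angle of at most $1/(2K)\le\arctan(1/K)$ with $\theta$. It is therefore the direction of some $\theta+y/K$ with $|y|\le1$, and $|P(\omega)|\le|F(y)|$. We conclude that $\varphi_d(\omega)\le3\cdot2^{-k}e^{2d/K}$.

On $S$ we have $12R|\xi|\le t:=24RK$. If $d\le e^2t$, then $e^{2d/K}\le C$. If $d>e^2t$, then $(t/d)^de^{2d/K}\le1$. The claim follows from the definition of $\Phi_\Theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trained}]
Part (a) follows from \eqref{eq:lowerp} and Lemma~\ref{lem:count} with $r=\delta$.

For (b), list the sector energies in decreasing order as $w_1\ge w_2\ge\cdots$. Then
\[
w_i\le(2/i)\,T_{\lfloor i/2\rfloor}(f)^2\le CM^2i^{-2\alpha-1}.
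\]
For $i\le n$, fill the $i$th sector to order $k_i:=\lceil(\alpha+1)\log_2(2n/i)\rceil$. The resulting set $\Theta$ has at most $C\sum_{i\le n}k_i^{2m-2}\le Cn$ elements. By Theorem~\ref{thm:law} and Lemma~\ref{lem:fill},
\[
E(f;\Theta)^2\le C\sum_{i\le n}(i/n)^{2\alpha+2}w_i+CT_n(f)^2\le CM^2n^{-2\alpha}.
\]
Since $E_n(f)$ is nonincreasing in $n$ and at most $\|f\|\le M$, this proves (b). The last implication of the theorem follows from (a) and \eqref{eq:shells} with $J=\lceil(\alpha/s)\log_2n\rceil$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Put $k:=\lceil\log_2(1/\eps)\rceil$. At most $Cnk$ sectors are chosen. For each of them, cover the unit ball of $\theta^\perp$ by $Ck^{2m-2}$ balls of radius $1/(4k^2)$ with centers in it. There are at most $Cnk^{2m-1}$ small balls in all, and one sample falls in a given one with probability at least $c/(nk^{2m-1})$. By a union bound, the stated number of samples hits all of them with probability at least $1-\eps$. In that case $\Theta$ fills every chosen sector to order $k$. Theorem~\ref{thm:law} and Lemma~\ref{lem:fill} give
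\[
E(f;\Theta)^2\le C\big(4^{-k}\|f\|^2+T^*_{C_1n}(f)^2+\eps^2\|f\|_{H^s}^2\big).
\]
Now apply Theorem~\ref{thm:trained}(a).
\end{proof}

\subsection{Theorem \ref{thm:general}}

The second claim is Theorem~\ref{thm:trained}(b) applied to $\chi f$. For the first, let $n\ge2$. Choose $\Theta$ with $|\Theta|\le n$ and $g\in V_\Theta$ such that $h:=(f-g)1_\Omega$ has norm $O(n^{-\alpha})$. Fix $\delta_0\in(0,1]$ smaller than the distance from $\supp\chi$ to the complement of $\Omega$. Put $J:=\lceil2^{m+1}\alpha\log n\rceil$ and $r:=\delta_0/(2J)$.

\textbf{Step 1: A local filter.}
Let $\Pi_y$ be the orthogonal projection of $L^2(\RR^m)$ onto the functions that are supported in $y+B_r$ and orthogonal to $V_\Theta$. By \eqref{eq:plancherel}, the operator $\mathcal M:=|B_r|^{-1}\int\Pi_y\dd y$ is the Fourier multiplier with symbol $p_{V_\Theta,r}\in[0,1]$. It enlarges supports by at most $2r$. Moreover, $\mathcal M(g1_\Omega)$ vanishes at distance more than $2r$ from the complement of $\Omega$.

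The operator $I-(I-\mathcal M)^J$ is a contraction. It is also a polynomial in $\mathcal M$ of degree $J$ without constant term. Since $2rJ=\delta_0$, it maps $f$ and $h$ to functions that agree on $\supp\chi$. Hence
\[
\|\chi f-\chi(I-\mathcal M)^Jf\|\le\|\chi\|_\infty\|h\|=O(n^{-\alpha}).
\]

\textbf{Step 2: Counting sectors.}
Let $Z$ be the union of the exceptional sectors of Lemma~\ref{lem:count} in the shells $j\le(\alpha/s)\log_2n$. It consists of $O(n\log^mn)$ sectors. On the other sectors of these shells, $(1-p_{V_\Theta,r})^J\le n^{-\alpha}$. On the higher shells, $\widehat f$ has norm $O(n^{-\alpha})$. So there is $u$ with $\|u\|\le\|f\|$ and spectrum in $Z$ such that $\|\chi f-\chi u\|=O(n^{-\alpha})$.

Fix $\eta>0$. Since $\widehat\chi$ decays rapidly, Young's inequality shows that $\widehat{\chi u}$ has norm $O(n^{-\alpha})$ outside the $n^\eta$-neighborhood of $Z$. The $n^\eta$-neighborhood of one sector meets $O(n^{\eta(m-1)})$ sectors. Therefore $T_N(\chi f)=O(n^{-\alpha})$ for some $N=O(n^{1+\eta m})$. Since $\eta$ is arbitrary, the claim follows.\qed

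\end{document}
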